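\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{deletion}{Deletion lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Pers}{\mathrm{Pers}}
\newcommand{\Rips}{\mathrm{Rips}}
\newcommand{\Sh}{\mathrm{Sh}}

\title{Reaching global minima of persistent homology based functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic subgradient descent on a persistence-based loss is known to accumulate at critical points, but this does not say whether the prescribed topology can be reached by descent at all.
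We study this question for the distance to a target diagram in a given degree $k$, allowing the data to be refined as much as needed.
For functions on the $d$-dimensional cube we give a complete answer: every starting point is joined to a global minimum by a path of non-increasing loss, for every target, if and only if $d\ge4$ and $1\le k\le d-2$.
In all other cases, and thus in every degree for signals, images and volumes, there are spurious valleys that no refinement removes and that capture stochastic subgradient descent.
For Vietoris-Rips filtrations, such valleys exist for planar point clouds. They disappear in every positive degree for affinely independent clouds, once points can be repeated and the ambient dimension increased.
The positive results come from an exact path lifting theorem for the persistence map, which applies to any function of persistence.
\end{abstract}

\section{Introduction}\label{sec:intro}

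Many applications of Topological Data Analysis deform an image, a function or a point cloud until its persistence diagram matches a prescribed one---see, e.g., \cite{GHO16,PSO18,NM22} and the survey \cite{CILN26}.
Carri\`ere, Chazal, Glisse, Ike and Kannan \cite{CCGIK20} gave this practice a general foundation. They showed that the persistence map is semi-algebraic, and deduced from \cite{DDKL20} that stochastic subgradient descent accumulates at critical points.
The problem raised in their introduction, however, is convergence to a local or global minimum.
The local theory of definable functions has since advanced considerably, with results on the convergence of the iterates \cite{LS25,CS26} and on the avoidance of saddles \cite{BHS21,DDJ21,LH26}.
These results cannot distinguish a local minimum from a global one, since that depends on how the fibers of the persistence map fit together.
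Individual fibers have been studied on intervals and trees \cite{Cur18,CMW20,BL23}, on fixed complexes \cite{LT21}, for Morse functions \cite{LB21} and for point clouds \cite{BHLLT24}, and they are often disconnected.
The continuation method of \cite{GHO16} follows a path of diagrams locally, under a regularity condition.
To our knowledge, it was not known when a whole path of diagrams can be followed from an arbitrary starting point, nor whether the obstructions go away when the number of parameters grows, as they do for wide neural networks \cite{FB17,VBB19}.

\paragraph{Contributions and organization of the article.}
This article determines when overparametrization removes the spurious valleys of a persistence-based loss. We consider the diagram in one degree $k$, over an arbitrary field, for sublevel sets and Vietoris-Rips filtrations (Section~\ref{sec:filt}).

We first prove that, after a finite refinement of the data, \emph{every} path of diagrams can be followed exactly from \emph{every} starting point (Section~\ref{sec:lift}). This holds for functions on the $d$-cube when $d\ge4$ and $1\le k\le d-2$. It also holds, for all $k\ge1$, for dissimilarity matrices and for affinely independent Euclidean point clouds.
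We then show that the range of $(d,k)$ is sharp, and that the statement fails for planar point clouds (Section~\ref{sec:traps}). The obstruction is the elder rule in degrees $0$ and $d-1$, and a linking invariant for loops in dimension three.
This gives our main result, Theorem~\ref{thm:main}. In the first group of cases, a global minimum is always reachable by descent. In the second, there are spurious valleys at every resolution, and the algorithm of \cite{CCGIK20} stays in them with high probability (Section~\ref{sec:min}).

Some ingredients come from earlier work. Moving inside a fiber before following a path is the strategy of \cite{FB17,VBB19}. Realizing bars by spheres and discs is standard \cite{Les15}, and joining cycles by tubes is classical piecewise-linear topology \cite{RS72}. The constraint that the elder rule puts on a merge tree is described in \cite{Cur18}---see also \cite{CSEM06}. Obstructions to homological simplification in $\bR^3$ are studied in \cite{ABDGL15}, and the link invariant that we use in characteristic $0$ is due to Sato and Levine \cite{Sat84}.

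\section{Filtrations and paths of persistence diagrams}\label{sec:filt}

In this section, we describe the families of filtrations under study and the two behaviors that they can have.

\subsection{Families of filtrations and their refinements}

Homology has coefficients in a field $\bF$. Diagrams only depend on its characteristic, so we assume that $\bF=\bF_p$ or $\bQ$. We denote by $\Pers_k(x)$ the diagram in degree $k$ of the filtration with parameter $x$, and we ignore points on the diagonal. The Wasserstein distances are denoted by $W_q$, $1\le q\le\infty$, and $d_B=W_\infty\le W_q$ is the bottleneck distance. Each family below has a notion of \emph{refinement}, which adds parameters without changing the diagram.

\paragraph{Images.}
An \emph{image} of dimension $d$ is a real function $f$ on the vertices of a triangulation $K$ of $I^d=[0,1]^d$. We identify it with its linear interpolation. The set $\{f\le t\}$ deformation retracts onto the subcomplex $K[f\le t]$ spanned by the vertices of value at most $t$. A refinement of $f$ is the same function, seen on a subdivision of $K$. We always assume that $0\le k\le d-1$.

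\paragraph{Dissimilarity matrices.}
Let $M$ be a symmetric matrix indexed by a finite set $V$, with non-negative entries and zero diagonal. For $t\ge0$, $\Rips_t(M)$ is the flag complex on $V$ whose edges are the pairs with $M(v,w)\le t$. A refinement of $M$ is a matrix $\pi^*M=(M(\pi v,\pi w))_{v,w\in W}$, where $\pi\colon W\to V$ is a surjection of finite sets.

\paragraph{Point clouds.}
A \emph{point cloud} is a finite family of points of some $\bR^N$, with the Vietoris-Rips filtration of its Euclidean distance matrix. A refinement repeats some points and embeds $\bR^N$ isometrically in some $\bR^{N'}$. For \emph{planar point clouds}, the points stay in $\bR^2$ and a refinement only repeats points.

\subsection{Lifts and traps}

A path of parameters is always continuous and stays in one finite-dimensional parameter space. For $k\ge1$, a \emph{path of diagrams} $(D_s)_{s\in[0,1]}$ is given by finitely many continuously moving points $(b_i(s),d_i(s))$ with $b_i(s)\le d_i(s)<\infty$. Points may enter or leave the diagonal. We only consider \emph{admissible} diagrams and paths: $b_i\ge0$ for matrices, and $b_i>0$ for point clouds.

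\begin{definition}\label{def:lift}
A path of diagrams $(D_s)$ with $D_0=\Pers_k(x)$ \emph{lifts from $x$} if there is a path $(x_s)_{s\in[0,1]}$, starting at a refinement of $x$, such that $\Pers_k(x_s)=D_{\psi(s)}$ for a non-decreasing surjection $\psi\colon[0,1]\to[0,1]$.
\end{definition}

\begin{definition}\label{def:trap}
A parameter $x_0$, with diagram $D_0$, is a \emph{trap} if there are $\delta>0$ and a $d_B$-open set of diagrams $\cO$ such that:
\begin{enumerate}
\item $D_0$ is a limit of diagrams of $\cO$ that have as many points as $D_0$ and are attained in the family;
\item if a path starts at any refinement of $x_0$ and its diagrams stay at bottleneck distance less than $\delta$ from $D_0$, then none of these diagrams is in $\cO$.
\end{enumerate}
\end{definition}

Note that the paths in the second condition may create any number of short bars.

\section{Lifting paths of persistence diagrams}\label{sec:lift}

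In this section, we deform a filtration, without changing its diagram, into one whose bars are carried by disjoint pieces. The bars can then be moved independently. The elementary deformation is the following.

\begin{lemma}\label{lem:median}
Let $f\le g$ be two images on the same triangulation, or two dissimilarity matrices on the same set. Assume that, at every level, the inclusion of the complex of $g$ in the complex of $f$ is an isomorphism on $H_k$. Then $f$ and $g$ are joined by a path on which $\Pers_k$ is constant.
\end{lemma}

\begin{proof}
Put $h_s=\max(f,\min(g,s))$, which goes from $f$ to $g$ as $s$ increases. Its complex at level $t$ is that of $g$ if $t<s$, and that of $f$ if $t\ge s$. In both cases, its inclusion in the complex of $f$ is an isomorphism on $H_k$.
\end{proof}

\subsection{Towers of polyhedra}

A \emph{tower} in a space $\Omega$ is a sequence $A=(A_1\subseteq\dots\subseteq A_m)$ of compact, possibly empty, polyhedra of $\Omega$. Its \emph{bars} are those of the module $H_k(A_1)\to\dots\to H_k(A_m)$. We write $A\preceq B$ if, for all $i$, $A_i\subseteq B_i$ and this inclusion is an isomorphism on $H_k$. Two towers of the same length are \emph{equivalent in $\Omega$} if they are joined by a finite zigzag of such relations between towers in $\Omega$. We use three simple facts.
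\begin{itemize}
\item[(F1)] Adding a polyhedron of dimension at most $k-1$ does not change $H_k$.
\item[(F2)] Let $\Omega=\bR^d$ or $I^d$. For small $\varepsilon$, the closed $\varepsilon$-neighborhoods of the $A_i$ in $\Omega$, for the sup norm, form a tower $U$, and $U_i$ deformation retracts onto $A_i$. Thus $A\preceq U$.
\item[(F3)] If $h_s\colon A_m\to\Omega$ is a continuous family of piecewise-linear embeddings, all the towers $h_s(A)$ are equivalent in $\Omega$. Indeed, if $U$ is given by (F2) for $h_s(A)$, then $h_{s'}(A)\preceq U$ for $s'$ close to $s$.
\end{itemize}
Given a $(k+1)$-simplex $\Delta$ and indices $b<j$, the \emph{elementary tower} on $\Delta$ with bar $[b,j)$ is empty for $i<b$, equal to $\partial\Delta$ for $b\le i<j$, and equal to $\Delta$ for $i\ge j$. A tower is \emph{standard} if it is a union of elementary towers on disjoint simplices. The next proposition is the geometric core of the article.

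\begin{proposition}\label{prop:standard}
Let $2\le k\le d-2$, and let $A$ be a tower in $\bR^d$ such that $A_m$ is connected and $H_k(A_m)=0$. Then $A$ is equivalent to a standard tower in any neighborhood of $A_m$.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{thm:towers}
Let $d\ge4$, $1\le k\le d-2$, and $\Omega=\bR^d$ or $I^d$. Two towers in $\Omega$ with the same length and the same bars are equivalent in $\Omega$.
\end{theorem}

\begin{proof}
Call the towers $A$ and $B$. First let $\Omega=\bR^d$ and $k\ge2$. Append a large cube to both towers as a last level. By Proposition~\ref{prop:standard}, they become equivalent to standard towers with the same bars. Two ordered families of equally many disjoint $(k+1)$-simplices can be moved to one another by shrinking and displacing the simplices. We conclude by (F3), and then forget the last level.

Now let $k=1$. View $\bR^d$ as a piecewise-linear sphere $S^d$ minus a vertex $\infty$. For a subcomplex $X$ of a triangulation of $S^d$, let $X^*$ be the subcomplex of the barycentric subdivision spanned by the barycenters of the simplices that are not in $X$. Each of $X$ and $X^*$ is a deformation retract of the complement of the other. By Alexander duality, the reversed towers $A^*$ and $B^*$ have the same bars in degree $d-2\ge2$. Their $(d-1)$-skeleta have the same $H_{d-2}$ and miss a common point. By the first case, $A^*$ and $B^*$ are therefore joined in $S^d$ by a zigzag in degree $d-2$. By (F1), we may add $\infty$ to all its polyhedra.

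Apply $*$ to this zigzag, for a triangulation in which its polyhedra and all the $A_i,B_i$ are subcomplexes. By Alexander duality, we obtain a zigzag in degree $1$ from $A^{**}$ to $B^{**}$, which avoids $\infty$. Moreover $A_i\subseteq A_i^{**}$, and both are deformation retracts of $S^d\setminus A_i^*$. Hence $A\preceq A^{**}$, and likewise $B\preceq B^{**}$.

Finally, let $\Omega=I^d$. A homothety $h$ towards the center of $I^d$ sends a zigzag between $A$ and $B$ in $\bR^d$ into $I^d$. By (F3), $A$ and $B$ are equivalent in $I^d$ to $h(A)$ and $h(B)$, respectively.
\end{proof}

\subsection{Images and dissimilarity matrices}

Recall that, after a barycentric subdivision, every subcomplex is a flag complex and is \emph{full}, i.e., contains every simplex whose vertices it contains.

\begin{theorem}\label{thm:images}
Let $d\ge4$ and $1\le k\le d-2$. For every image $f$ of dimension $d$, every path of diagrams starting at $\Pers_k(f)$ lifts from $f$. The refinement can be chosen to depend only on the initial triangulation and on the number of points of the path.
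\end{theorem}

\begin{proof}
Let $K$ be the triangulation, and let $(b_l(s),d_l(s))$, $1\le l\le r$, be the points of the path. Let $t_1<\dots<t_m$ list the values of $f$ and the numbers $b_l(0),d_l(0)$. Let $t_{m+1}=T$ be larger than $t_m$ and all the $d_l(s)$. Put $A_i=K[f\le t_i]$. Fix disjoint $(k+1)$-simplices $\Delta_1,\dots,\Delta_r$ in $I^d$. Let $B_i$ be the union of the $\partial\Delta_l$ with $b_l(0)\le t_i$ and of the $\Delta_l$ with $d_l(0)\le t_i$. By Theorem~\ref{thm:towers}, there is a zigzag from $A$ to $B$ in $I^d$.

Subdivide $K$ so that the polyhedra of the zigzag, the $\Delta_l$ and the $\partial\Delta_l$ are subcomplexes, and let $K'$ be the barycentric subdivision of the result. For a tower $C$ of the zigzag and a vertex $v$ of $K'$, put $g_C(v)=\min\{t_i:v\in C_i\}$, or $g_C(v)=T$ if $v\notin C_m$. By fullness, $K'[g_C\le t]=C_i$ for $t_i\le t<t_{i+1}$. So Lemma~\ref{lem:median} applies to each step of the zigzag. It also applies to $f\le g_A$, because for $t_i\le t<t_{i+1}$ both $A_i$ and $K'[f\le t]$ are deformation retracts of $\{f\le t\}$.

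We have joined $f$ to $g_B$ without changing the diagram. Now $g_B$ equals $b_l(0)$ on $\partial\Delta_l$, $d_l(0)$ on the other vertices of $\Delta_l$, and $T$ elsewhere. Replacing $0$ by $s$ in these values gives an image with diagram $D_s$.

For given $K$ and $r$, only finitely many pairs $(A,B)$ occur, so a single $K'$ serves for all of them.
\end{proof}

\begin{theorem}\label{thm:matrices}
Let $k\ge1$. Two dissimilarity matrices with the same diagram have refinements that are joined by a path on which $\Pers_k$ is constant. For every dissimilarity matrix $M$, every path of diagrams starting at $\Pers_k(M)$ lifts from $M$.
\end{theorem}

\begin{proof}
Let $M$ and $M'$ be matrices on $V$ and $V'$ with the same diagram. List their entries as $0=t_1<\dots<t_m$, and take $t_{m+1}=T>t_m$. Embed the full simplices on $V$ and $V'$ disjointly in a cube of dimension at least $k+3$. By Theorem~\ref{thm:towers}, the towers $A_i=\Rips_{t_i}(M)$ and $A_i'=\Rips_{t_i}(M')$ are joined by a zigzag. Triangulate the cube so that its polyhedra and the faces of the two simplices are subcomplexes. Let $W$ be the vertex set of the barycentric subdivision.

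For a tower $C$ of the zigzag and $v\ne w$ in $W$, let $M_C(v,w)$ be the smallest $t_i$ such that $vw$ is an edge of $C_i$, or $T$ if there is none. For $t_i\le t<t_{i+1}$, the complex $\Rips_t(M_C)$ consists of $C_i$ and isolated vertices. So Lemma~\ref{lem:median} joins $M_A$ to $M_{A'}$.

Define a surjection $\pi\colon W\to V$ as follows. If $w$ lies in the simplex on $V$, then $\pi w$ is a vertex of the smallest face containing $w$; otherwise $\pi w$ is arbitrary. Then $\pi^*M\le M_A$. For $t_i\le t<t_{i+1}$, the composition
\[
A_i\subseteq\Rips_t(M_A)\subseteq\Rips_t(\pi^*M)\xrightarrow{\ \pi\ }\Rips_t(M)
\]
is a simplicial approximation of the identity, and its last map is a homotopy equivalence. So Lemma~\ref{lem:median} joins $\pi^*M$ to $M_A$. The same holds for $M'$, and this proves the first claim.

Given a path $(D_s)$, define a matrix $M'_s$ with one block of $2k+2$ elements for each point $(b_l(s),d_l(s))$. In this block, $k+1$ disjoint pairs have the value $d_l(s)$, and the other pairs have the value $b_l(s)$. Pairs from different blocks have a large constant value. A block gives the boundary of a cross-polytope, a $k$-sphere, at levels in $[b_l(s),d_l(s))$, and a simplex afterwards. Thus $\Pers_k(M_s')=D_s$. Apply the first claim to $M$ and $M'_0$, and then follow the corresponding refinement of $M'_s$.
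\end{proof}

\subsection{Euclidean point clouds}

The matrices in the previous proof need not even satisfy the triangle inequality. We now show that any path of matrices can be simulated exactly by a path of larger point clouds.

A \emph{similarity matrix} is a symmetric matrix $G$ with entries in $[0,1]$ and unit diagonal. Its diagram is that of the dissimilarity matrix $J-G$, where all the entries of $J$ are $1$. We write $R_u(G)=\Rips_{1-u}(J-G)$. A path $(H_s)$ \emph{follows} a path $(G_t)$ if $H_0=\pi^*G_0$ for a surjection $\pi$, and $H_s$ has the diagram of $G_{\psi(s)}$, with $\psi$ as in Definition~\ref{def:lift}.

Let $\eta\ge0$ be such that $G-\eta I$ is positive semidefinite. Then the off-diagonal entries of $G$ are at most $1-\eta$. For a surjection $\pi$, the \emph{splitting}
\[
G[\pi,\eta]=\pi^*(G-\eta I)+\eta I
\]
is a similarity matrix with eigenvalues at least $\eta$. It has the same diagram as $G$ in degree $k\ge1$. Indeed, its complex is $R_u(\pi^*G)$ for $u\le1-\eta$, and for $u>1-\eta$ both its complex and $R_u(G)$ are discrete. Decreasing $\eta$ to $0$ joins it to $\pi^*G$ through positive semidefinite matrices with this same diagram.

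\begin{proposition}\label{prop:gram}
Let $k\ge1$, and let $(G_t)$ be a path of similarity matrices with off-diagonal entries less than $1$. If $G_0$ is positive definite, then $(G_t)$ is followed by a path of positive semidefinite similarity matrices.
\end{proposition}

\begin{proof}
See Appendix.
\end{proof}

\begin{theorem}\label{thm:clouds}
Let $k\ge1$, and let $x$ be an affinely independent point cloud. Every path of diagrams starting at $\Pers_k(x)$ lifts from $x$ to a path of Euclidean point clouds.
\end{theorem}

\begin{proof}
Square the coordinates of all the diagrams, and let $M$ be the matrix of squared distances of $x$. Theorem~\ref{thm:matrices} gives a lift $(M_t)$ with $M_0=\pi^*M$. If $a\ne0$ and $\sum_v a_v=0$, then $-a^\top Ma=2\|\sum_v a_vx_v\|^2>0$. Hence $G=J-M/T$ is positive definite for large $T$. We take $T$ larger than all the entries of the $M_t$.

Choose $\eta>0$ smaller than the eigenvalues of $G$, and such that $\eta T$ is smaller than all the squared birth times. Let $G_t$ be the similarity matrix with off-diagonal entries $\min(1-M_t/T,1-\eta)$. The truncation only affects levels at which $H_k$ vanishes, so $T(J-G_t)$ has the same diagram as $M_t$. Moreover, $G_0=G[\pi,\eta]$ is positive definite.

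Apply Proposition~\ref{prop:gram} to $(G_t)$. Precede the resulting path by the corresponding refinement of the path from $\pi^*G$ to $G[\pi,\eta]$, and call the concatenation $(H_s)$. The columns of $\sqrt{T/2}\,H_s^{1/2}$ form a path of point clouds with squared distances $T(J-H_s)$. It has the required diagrams, and its first cloud is isometric to $x$ with repeated points.
\end{proof}

Any point cloud becomes affinely independent after an arbitrarily small perturbation in a larger space. Note also that, starting from a single point, Theorem~\ref{thm:clouds} shows that every admissible diagram is the diagram in degree $k\ge 1$ of a Euclidean point cloud. This answers a realization question of \cite{OS18} for Vietoris-Rips filtrations in unrestricted dimension.

\section{Traps in low dimension and extreme degrees}\label{sec:traps}

In this section, we construct a trap for each pair $(d,k)$ excluded from Theorem~\ref{thm:images}, and one for planar point clouds. Each time, we find a property that is locally constant near a diagram $D_0$ and that forbids an open set of diagrams. If $d_B(D,D_0)<\delta$, the bars of $D$ that are not matched with bars of $D_0$ have length less than $2\delta$. They do not contribute to the rank of a map between levels that are at least $2\delta$ apart.

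\subsection{The elder rule}

Fix $0<b<d_1<d_2$ and $0<\delta\le\frac1{10}\min(b,d_1-b,d_2-d_1)$, and put $m=(d_1+d_2)/2$. Consider a filtration $(Z_t)_{t\in\bR}$ whose diagram in degree $0$ is finite and at bottleneck distance less than $\delta$ from $\{(0,\infty),(b,d_1),(b,d_2)\}$. Let $b_i$ be the birth time of the long bar that dies near $d_i$. We say that the two finite long bars \emph{cross} if $b_1<b_2$. Two points are \emph{joined} in a set if they lie in the same path component of that set.

A \emph{frame} is a triple $o\in Z_{4\delta}$, $y,z\in Z_{b+4\delta}$, no two points of which are joined in $Z_{d_1-4\delta}$. By counting ranks, exactly three components of $Z_{d_1-4\delta}$ meet $Z_{b+4\delta}$, and exactly one of them meets $Z_{4\delta}$. So frames exist, and the components that they occupy are determined up to exchanging $y$ and $z$. For $d_1+\delta\le t\le d_2-\delta$, exactly one pair of a frame is joined in $Z_t$. We call the filtration \emph{chained} if the pair joined in $Z_m$ is $\{y,z\}$.

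\begin{lemma}\label{lem:elder}
Let $(Z_t^s)_t$, $s\in[0,1]$, be such filtrations, by subsets of a fixed space. Assume that for all $s$, all $t>\delta$ and all $y,z\in Z_t^s$, the following holds for $s'$ close enough to $s$:
\begin{itemize}
\item[(S)] if $y,z$ are joined in $Z_t^s$, they are joined in $Z^{s'}_{t+\delta}$; otherwise they are not joined in $Z^{s'}_{t-\delta}$.
\end{itemize}
If $Z^0$ is chained, then the long bars of $Z^s$ do not cross, for any $s$.
\end{lemma}

\begin{proof}
Given $s$, choose $o\in Z^s_{2\delta}$ and $y,z\in Z^s_{b+2\delta}$ in distinct components of $Z^s_{d_1-2\delta}$. By (S), this is a frame for every $s'$ close to $s$, and the pair that is joined in $Z^s_{m-\delta}$ is joined in $Z_m^{s'}$. So being chained is locally constant in $s$, and every $Z^s$ is chained.

Suppose that $b_1<t<b_2$ for a chained filtration. Then $Z_t$ contains $o$ and meets two components of $Z_{d_1-4\delta}$. One of these contains $y$ or $z$. Neither $y$ nor $z$ is joined to $o$ in $Z_m$, so $Z_t$ meets two components of $Z_m$. But only the infinite bar contains $[t,m]$, a contradiction.
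\end{proof}

\begin{proposition}\label{prop:elder}
There is a trap for images of any dimension $d\ge1$ in degrees $0$ and $d-1$, and for planar point clouds in degree $1$.
\end{proposition}

\begin{proof}
In each case we apply Lemma~\ref{lem:elder}. The set $\cO$ consists of the diagrams at distance less than $\delta$ from $D_0$ for which the long bars cross.

\emph{Degree $0$.} Take $Z_t=\{f\le t\}$, $(b,d_1,d_2)=(10,20,30)$ and $\delta=1$. Condition (S) follows from the inclusions between the sublevel sets of uniformly close functions. Let $f_0$ be a piecewise-linear function of the first coordinate with successive values $0,30,10,20,10$. It has the required diagram and is chained. The nearby crossing diagrams are attained by successive values of the form $b_1,d_1,0,d_2,b_2$.

\emph{Degree $d-1\ge1$.} Take the same constants. Put $Z_t=S^d\setminus\{f\le40-t\}$ for $t\ge0$, and $Z_t=\emptyset$ for $t<0$. By Alexander duality, the finite bars of $Z$ are those of $\Pers_{d-1}(f)$, reflected and truncated at $0$. Condition (S) holds as before. Let $N$ be the wall $\{x_1=1/2\}$ in $I^d$, and take a triangulation in which $\partial I^d$ and $\partial I^d\cup N$ are full. Let $f_0$ be $10$ on $\partial I^d$, $20$ on the other vertices of $N$, and $30$ elsewhere. Then $D_0=\{(10,30),(20,30)\}$. The filtration $Z$ is chained, since $\partial I^d$ separates the two chambers from the exterior in $Z_{25}$. Every diagram with two points is attained by using two disjoint $d$-simplices, as in the proof of Theorem~\ref{thm:images}.

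\emph{Planar point clouds.} Let $\Sh_r(x)\subset\bR^2$ be the union of the convex hulls of the simplices of $\Rips_r(x)$. By \cite{CdSEG10}, the natural map $\Rips_r(x)\to\Sh_r(x)$ induces a bijection on components and isomorphisms on fundamental groups, hence an isomorphism on $H_1$. Put $Z_t=S^2\setminus\Sh_{10-t}(x)$ for $t\ge0$, and $Z_t=\emptyset$ for $t<0$. The finite bars of $Z$ are again those of $\Pers_1(x)$, reflected and truncated.

We check (S). For $x'$ close to $x$, the set $\Sh_{r-\delta}(x')$ lies in a small neighborhood of $\Sh_r(x)$. So it misses any given path in the complement of $\Sh_r(x)$. If instead $\Sh_r(x)$ separates $y$ from $z$, then by Alexander duality and \cite{CdSEG10}, some edge cycle of $\Rips_r(x)$ is non-zero in $H_1(S^2\setminus\{y,z\})$. For $x'$ close to $x$, the same cycle lies in $\Rips_{r+\delta}(x')$ and is still non-zero. So $y$ and $z$ are not joined in the complement of $\Sh_{r+\delta}(x')$.

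Let $x_0$ consist of the six points $(0,\pm3)$ and $(\pm5,\pm2)$. A convex hexagon closes at scale $\sqrt{26}$, a chord divides it at scale $6$, and the complex is a cone from scale $\sqrt{50}$ on. Hence $D_0=\{(\sqrt{26},\sqrt{50}),(6,\sqrt{50})\}$. The filtration $Z$ is chained, with $(b,d_1,d_2)=(10-\sqrt{50},4,10-\sqrt{26})$ and $\delta=1/20$.

It remains to attain the diagrams with two points close to those of $D_0$. Each such point $(u,v)$ satisfies $u<v<\sqrt2\,u$, so it is the diagram of a rectangle with longer side $u$ and diagonal $v$. Place the two rectangles far apart, with a diagonal of each on a common line. Each rectangle then has one vertex that is its closest to all the vertices of the other. At the scales where the rectangles are connected, the complex retracts onto the edge between these two vertices, so there is no further bar.
\end{proof}

\subsection{Loops in dimension three}

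The last case is $(d,k)=(3,1)$. Here one loop dies at the moment when another is born, and no small change of the diagram can put a gap between the two events.

\begin{proposition}\label{prop:three}
There is a trap for images of dimension $3$ in degree $1$.
\end{proposition}

\begin{proof}
Take a polygonal circle inside a polyhedral solid torus in $I^3$, and a triangulation in which both are full. Let $f_0$ be $10$ on the circle, $20$ on the other vertices of the solid torus, and $30$ elsewhere. If $\bF=\bF_p$, the circle winds $p$ times around the solid torus. If $\bF=\bQ$, the solid torus is unknotted and the circle is the Whitehead curve. In both cases $D_0=\{(10,20),(20,30)\}$.

Let $\delta=1$. We only consider images $f$ with $d_B(\Pers_1(f),D_0)<1$. We denote their long bars by $(b_1,d_1)$ and $(b_2,d_2)$, in this order, and put $A_t=\{f\le t\}$. Let $\cO$ be defined by $d_1<b_2$. Its diagrams with two points are attained by using two disjoint triangles. If $d_1<u<b_2$, then
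\begin{equation}\label{eq:gap}
H_1(A_{15};\bF)\to H_1(A_u;\bF)\quad\text{and}\quad H_1(A_u;\bF)\to H_1(A_{25};\bF)\quad\text{are both zero.}
\end{equation}

Let $\bF=\bF_p$. The group $H_1(A_t;\bZ)\cong H^1(S^3\setminus A_t;\bZ)$ is free abelian, and its reduction modulo $p$ is $H_1(A_t;\bF_p)$. Denote by $\iota_{s,t}$ the maps between the integral groups. The map $\iota_{17,23}$ vanishes modulo $p$, so it is equal to $p\varphi$ for a homomorphism $\varphi$. For $s\in[11,15]$ and $t\in[25,29]$, we get
\[
\iota_{s,t}=p\,\iota_{23,t}\circ\varphi\circ\iota_{s,17}.
\]
Modulo $p$, the maps $\iota_{s,17}$ have rank one and nested images, hence the same image. Likewise, the maps $\iota_{23,t}$ have the same kernel modulo $p$. So the property that $\iota_{s,t}$ is not divisible by $p^2$ does not depend on $s$ and $t$ in these ranges.

If $\|f-g\|_\infty\le1$, the map $\iota_{12,28}$ of each image factors through the map $\iota_{13,27}$ of the other. The property is therefore constant along paths. It holds for $f_0$. By \eqref{eq:gap}, it fails whenever the diagram is in $\cO$.

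For $\bF=\bQ$, the same role is played by the Sato--Levine invariant---see Appendix.
\end{proof}

\section{Global minimization of functions of persistence}\label{sec:min}

A \emph{spurious valley} of a loss $\cL$ is a path component of a set $\{\cL<c\}$ on which the infimum of $\cL$ is larger than its global infimum. No path of non-increasing loss leads from such a valley to a global minimum.

\subsection{Existence of descent paths}

\begin{theorem}\label{thm:main}
Let $1\le q\le\infty$. Given a target diagram $D^*$, put $\cL(x)=W_q(\Pers_k(x),D^*)$.
\begin{enumerate}
\item Let $x$ be an image with $d\ge4$ and $1\le k\le d-2$, or a dissimilarity matrix with $k\ge1$, or an affinely independent point cloud with $k\ge1$. For every admissible $D^*$, there is a path, starting at a refinement of $x$, along which $\cL$ is non-increasing and reaches $0$.
\item Consider images with $k=0$, $k=d-1$ or $(d,k)=(3,1)$, or planar point clouds with $k=1$. There are a parameter $x_0$ and a constant $c>0$ with the following property. For every $\varepsilon\in(0,c)$, there are a target $D^*$, attained in the family, and a constant $c'>0$ such that $\cL(x_0)<\varepsilon$ and, in every refinement, $\cL\ge c'$ on the path component of $x_0$ in $\{\cL<c\}$.
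\end{enumerate}
\end{theorem}

\begin{proof}
For the first claim, take an optimal matching between $\Pers_k(x)$ and $D^*$, and move each point linearly to its partner. This gives an admissible path with $W_q(D_0,D_s)\le s\cL(x)$ and $W_q(D_s,D^*)\le(1-s)\cL(x)$. By the triangle inequality, both are equalities. Lift this path by Theorem~\ref{thm:images}, \ref{thm:matrices} or~\ref{thm:clouds}.

For the second claim, let $x_0$ be a trap given by Proposition~\ref{prop:elder} or~\ref{prop:three}, and put $c=\delta/2$. Choose an attained diagram $D^*\in\cO$ with $W_q(D_0,D^*)<\varepsilon$. Let $c'$ be the radius of an open bottleneck ball around $D^*$ contained in $\cO$. Along a path from $x_0$ in $\{\cL<c\}$, the diagrams stay at distance less than $\delta$ from $D_0$. They avoid $\cO$, so $\cL\ge c'$.
\end{proof}

For images, the two parts cover all the pairs $(d,k)$. Neither part is specific to Wasserstein distances. In the first, any path of diagrams along which an arbitrary function of persistence $E$ is non-increasing lifts to a path along which $E\circ\Pers_k$ is non-increasing. The proof of the second works, with another constant $c$, for any metric on diagrams whose convergence implies bottleneck convergence and is implied by it when the number of points is bounded. The valleys also remain when the image or the planar cloud is the output of a continuous model, such as a neural network, since a path of weights gives a path of outputs.

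\subsection{Stochastic gradient descent}

As in \cite{CCGIK20}, consider the iterations
\[
x_{j+1}=x_j-\alpha_j(y_j+\zeta_j),\qquad y_j\in\partial F(x_j),
\]
where $\partial F$ is the Clarke subdifferential and the learning rates $\alpha_j>0$ are deterministic. Conditionally on the past, $\zeta_j$ is centered, with second moment at most $\nu(x_j)$ for a fixed function $\nu$ that is bounded on bounded sets. Although the iterates are discrete and noisy, they do not leave a valley when the learning rates are small. The argument is the usual comparison with subgradient trajectories.

\begin{lemma}\label{lem:confine}
Let $F\colon\bR^n\to\bR$ be locally Lipschitz and definable in an o-minimal structure, with compact sublevel sets. Let $c>F(x_0)$ and $\gamma>0$. There is $\eta>0$ such that, if $\sum_j\alpha_j^2\le\eta$, then with probability at least $1-\gamma$ the polygonal path through the iterates stays in $\{F<c\}$.
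\end{lemma}

\begin{proof}
Let $N$ be the first index such that the segment $[x_{N-1},x_N]$ meets $\{F\ge c\}$. The iterates before $N$ lie in a fixed compact set. By Doob's inequality,
\[
\sup_{l\le N}\Big\|\sum_{j<l}\alpha_j\zeta_j\Big\|\le\eta^{1/4}
\]
outside an event of probability $O(\eta^{1/2})$. We show that, for small $\eta$, this bound forces $N=\infty$.

Otherwise, there is a sequence of runs with $\eta\to0$ that satisfy the bound and have $N<\infty$. Parametrize each polygonal path so that its $j$-th segment takes time $\alpha_j$. Until it reaches the level $c$, the path is within $\eta^{1/4}$ of a curve with velocities $-y_j$, and these curves are uniformly Lipschitz. The function $F$ has finitely many Clarke critical values \cite{BDLS07}, so we can choose a non-critical value $c_1\in(F(x_0),c)$. Put the origin of time at the last passage at level $c_1$ before the level $c$ is first reached.

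For small $\eta$, going from $c_1$ to $c$ takes at least a fixed time $\tau>0$. A subsequence of the paths converges uniformly on $[0,\tau]$ to a curve $z$ with $F(z(t))\ge c_1=F(z(0))$. Since $\partial F$ has a closed graph and convex values, $\dot z\in-\partial F(z)$ almost everywhere. By \cite[Lemma~5.2 and Theorem~5.8]{DDKL20}, such a curve satisfies
\[
F(z(\tau))=F(z(0))-\int_0^\tau\operatorname{dist}\big(0,\partial F(z(t))\big)^2\,dt.
\]
The integral is positive because $z(0)$ is not critical, a contradiction.
\end{proof}

\begin{corollary}\label{cor:sgd}
In the second part of Theorem~\ref{thm:main}, take any refinement large enough to contain a parameter $x^*$ with diagram $D^*$. Let $P$ be the distance to a box containing $x_0$ and $x^*$, so that $F=\cL+P$ has minimum $0$. For every $\gamma>0$, if $\sum_j\alpha_j^2$ is small enough, then with probability at least $1-\gamma$ the iterates started at $x_0$ satisfy $F(x_j)\ge c'$ for all $j$.
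\end{corollary}

\begin{proof}
The function $F$ is definable and locally Lipschitz \cite{CCGIK20}, and it has compact sublevel sets. Apply Lemma~\ref{lem:confine}, and note that $\{F<c\}\subseteq\{\cL<c\}$.
\end{proof}

The term $P$ plays the role of the confinement penalty used in the point cloud experiment of \cite{CCGIK20}. The gap $c'$ does not depend on the resolution, and the same proof applies to every starting point close to $x_0$. Thus, in these cases, their convergence theorem cannot be strengthened to convergence to a global minimum, however many pixels or points are used.

\section{Conclusion}

We determined all the dimensions and degrees in which refining an image always opens a descent path to a prescribed persistence diagram. We also showed that point clouds have such paths in high dimension, but not in the plane. Our positive results concern the landscape. They do not assert that gradient descent finds the path, and the refined parameter space may have spurious valleys of its own, which require a further refinement. We have not bounded the size of the refinement. Other open cases are point clouds in a fixed dimension $N\ge3$, and losses that involve several degrees at once.

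\appendix

\section*{Proof of Proposition~\ref{prop:standard}}

We argue by induction on the number of bars. If there is none, the empty tower is standard and $\emptyset\preceq A$. Otherwise, let $[b,j)$ be a bar with the smallest death index $j$. Note that $j\le m$. Take a triangulation $K_0$ of $A_m$ in which the $A_i$ are subcomplexes. Let $z$ be a simplicial $k$-cycle of $A_b$ that generates the summand $[b,j)$; it is a boundary in $A_j$. We deform $z$ into the boundary of a small simplex, while keeping it attached to this simplex by tubes, so that it never breaks into several cycles.

\paragraph{Step 1: a skeleton for the other bars.}
Put $V_i=H_k(A_i)$ for $i<b$, and $V_i=H_k(A_i)/\bF z$ for $b\le i<j$. No bar dies before $j$, so the maps $V_1\to\dots\to V_{j-1}$ are injective. Starting from $Y_0=\emptyset$, choose for each $i<j$ a union $Y_i\supseteq Y_{i-1}$ of $k$-simplices of $A_i$, maximal among those for which the map from the cycle space $Z_k(Y_i)=H_k(Y_i)$ to $V_i$ is injective.

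This map is also surjective. To see this, extend $Z_k(A_i)\to V_i$ to a linear map $\lambda$ on all the $k$-chains of $A_i$. Injectivity means that the vectors $(\partial\sigma,\lambda\sigma)$, for the $k$-simplices $\sigma$ of $Y_i$, are independent. By maximality, they span the image of $(\partial,\lambda)$, which contains $0\oplus V_i$.

Let $K$ be the barycentric subdivision of $K_0$, and denote its skeleta by $K^{(l)}$. Put $Q_i=Y_i\cup K^{(k-1)}$. A simplex $\tau$ of $K$ meets $Y_i$ in a single face or not at all. By (F1), the inclusions therefore give isomorphisms
\begin{equation}\label{eq:Q}
H_k(Y_i)\cong H_k(Q_i)\cong H_k(Q_i\cup\tau).
\end{equation}
For $i\le m$, let $U_i$ and $U_i^\circ$ be the closed and open $\varepsilon$-neighborhoods of $A_i\cup K^{(k-1)}$, with $\varepsilon$ small. Then $A\preceq U$ by (F1) and (F2), and $U_m$ lies in the prescribed neighborhood of $A_m$. Each $U_i^\circ$ is connected, because $k\ge2$ and $A_m$ is connected. Since $k+1<d$, there is a small $d$-cube $B\subset U_b^\circ$ disjoint from $K^{(k+1)}$. Fix an oriented $(k+1)$-simplex $\Delta$ in the interior of $B$.

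\paragraph{Step 2: fingers.}
A \emph{finger} is a piecewise-linearly embedded copy $F$ of $\sigma\times[0,1]$ in $U_j^\circ$ with the following properties. Its \emph{base} $\sigma\times0=\sigma$ is a $k$-simplex of $K$ in $A_j$. Its \emph{tip} $\sigma\times1$ is a $k$-simplex in the interior of a facet of $\Delta$. It meets $K^{(k)}$ only in its base, and $\Delta$ only in its tip. We orient $F$ so that the tip cancels in $\partial\Delta+\partial F$, and we define $\beta(F)=\pm\sigma$ so that the base cancels in $\partial F+\beta(F)$. Fingers are \emph{compatible} if any two of them meet only within their bases. A finger \emph{avoids} a simplex $\tau$ if it meets $\tau$ only within its base.

Suppose that we are given a finite list of oriented $k$-simplices of $A_j$, with repetitions allowed. We claim that there are compatible fingers with these values of $\beta$. Moreover, for each finger we may require either that it avoids a given $(k+1)$-simplex $\tau$ of $A_j$, or, if its base is in $A_b$, that it lies in $U_b^\circ$.

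Indeed, a connected open subset of $\bR^d$ stays connected when we remove disjoint simplices contained in it, and also when we remove a polyhedron of codimension at least $2$. As $k\le d-2$, the sets
\[
U_j^\circ\setminus(K^{(k)}\cup\Delta\cup\tau)\qquad\text{and}\qquad U_b^\circ\setminus(K^{(k)}\cup\Delta)
\]
are connected. For each entry $\sigma$ of the list, take a polygonal arc from the barycenter of $\sigma$ to an interior point of a facet of $\Delta$, with its interior in the relevant set. We make the arcs leave their simplices perpendicularly, in distinct directions, and reach $\Delta$ perpendicularly, at distinct points. By general position, their interiors can be taken disjoint.

Cone $\sigma$ to a point of its arc very close to the barycenter. Cut off the apex, and prolong the cone by a very thin band, with $k$-dimensional cross-section, along the rest of the arc. The normal space of the arc has dimension $d-1>k$. So the cross-section can be rotated along the way to land in the facet of $\Delta$ with either orientation. This proves the claim.

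\paragraph{Step 3: an elementary move.}
Let $S$ be a set of compatible fingers such that $\beta(S)=\sum_{F\in S}\beta(F)$ is a cycle. Then
\[
z_S=\partial\Delta+\sum_{F\in S}\big(\partial F+\beta(F)\big)
\]
is a cycle. Its support $P(S)$ is the sphere $\partial\Delta$, with each tip replaced by the cylinder $\partial\sigma\times[0,1]$. Define a tower $T(S)$ by
\[
T(S)_i=Q_i\quad(i<b),\qquad T(S)_i=Q_i\cup P(S)\quad(b\le i<j),\qquad T(S)_i=U_i\quad(i\ge j).
\]

Let $Q$ be any compact polyhedron such that $P(S)\setminus Q$ is a non-empty connected $k$-manifold without boundary. Then
\begin{equation}\label{eq:one}
H_k(Q\cup P(S))=H_k(Q)\oplus\bF z_S.
\end{equation}
Indeed, the pair $(Q\cup P(S),Q)$ has no homology in degree $k+1$. A relative $k$-cycle is determined by one coefficient, by connectedness, so it is a multiple of $z_S$. The exact sequence of the pair gives \eqref{eq:one}. This applies to $Q=Q_i$. In that case $P(S)\setminus Q$ is homeomorphic to a $k$-sphere minus finitely many disjoint closed discs, which is connected because $k\ge2$.

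Now let $S'$ be a second such set, with $S\cup S'$ compatible, and let $\tau$ be a simplex of $K$ in $A_j$. Assume that all the fingers of $S\cup S'$ avoid $\tau$, and that those of the symmetric difference $S\triangle S'$ have their bases in $\tau$. We claim that $T(S)$ and $T(S')$ are equivalent in $U_m$. For $b\le i<j$, put
\[
Q_i'=Q_i\cup\tau\cup\bigcup_{F\in S\triangle S'}F.
\]
Retracting the fingers onto their bases and using \eqref{eq:Q}, we see that $H_k(Q_i)\to H_k(Q_i')$ is an isomorphism. The set $P(S)\setminus Q_i'$ is obtained from $\partial\Delta$ by removing the closed tips of $S\triangle S'$, and by replacing each tip of $S\cap S'$ with $\partial\sigma\times(0,1]$. It is again a connected $k$-manifold. By \eqref{eq:one}, the inclusion $Q_i\cup P(S)\subseteq Q_i'\cup P(S)$ is an isomorphism on $H_k$. The same holds for $S'$, and $Q_i'\cup P(S)=Q_i'\cup P(S')\subseteq U_j$. So $T(S)$ and $T(S')$ have a common upper bound for $\preceq$, which proves the claim.

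\paragraph{Step 4: sweeping the cycle.}
Write $z=\partial(\tau_1+\dots+\tau_n)$, where the $\tau_l$ are oriented $(k+1)$-simplices of $K$ in $A_j$, with repetitions allowed. Over $\bQ$, we first multiply $z$ by a suitable integer. Put $z_l=z-\partial(\tau_1+\dots+\tau_l)$, so that $z_0=z$ and $z_n=0$. By Step~2, we can choose mutually compatible fingers forming sets $S_0^+$ and $S_l^\pm$, $1\le l\le n$, such that:
\begin{itemize}
\item $\beta(S_0^+)=z$, and the fingers of $S_0^+$ lie in $U_b^\circ$;
\item $\beta(S_l^-)=z_{l-1}$ and $\beta(S_l^+)=z_l$, with $S_n^+=\emptyset$;
\item the fingers of $S_l^-$ and $S_l^+$ avoid $\tau_l$, and these two sets have the same fingers over the bases that are not in $\tau_l$.
\end{itemize}
The cycle $z_{S_0^+}$ is homologous to $z$ in $U_b$. By Step~1 and \eqref{eq:one}, we get $T(S_0^+)\preceq U$. Step~3 with $\tau=\tau_l$ shows that $T(S_l^-)$ is equivalent to $T(S_l^+)$. To pass from $S_{l-1}^+$ to $S_l^-$, exchange the fingers over one base $\sigma$ at a time. This preserves $\beta$, and Step~3 applies with $\tau=\sigma$. Hence $A$ is equivalent to $T(\emptyset)$ in $U_m$.

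\paragraph{Step 5: splitting off the bar.}
Put $A_i'=Q_i$ for $i<j$, and $A_i'=U_i\setminus\operatorname{int}B$ for $i\ge j$. This is a tower disjoint from $\Delta$. Let $\Sigma$ be the elementary tower on $\Delta$ with bar $[b,j)$. Removing an open $d$-cube does not change $H_k$ when $k\le d-2$, so $A'\sqcup\Sigma\preceq T(\emptyset)$. The tower $A'$ has one bar fewer than $A$, the polyhedron $A_m'$ is connected, and $H_k(A'_m)=0$. By induction, $A'$ is equivalent to a standard tower in a small neighborhood of $A'_m$ that misses $\Delta$. Adding $\Sigma$ to every tower of this zigzag completes the proof. \qed

\section*{Proof of Proposition~\ref{prop:gram}}

We use two standard facts---see, e.g., \cite{Bjo95}. First, by Quillen's fiber lemma, a simplicial map is a homotopy equivalence if the preimage of every closed simplex is contractible. Second, contiguous simplicial maps are homotopic. For flag complexes, contiguity can be checked on vertices and edges.

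Given a set $E$ of pairs of distinct indices, let $H^E$ be the matrix obtained from $H$ by setting the entries in $E$ to $0$. This operation does not preserve positivity, but it can be simulated.

\begin{deletion}
Let $(H_t)$ be a path of positive definite similarity matrices on $W$ such that $H_0$ vanishes on $E$. Then $(H_t^E)$ is followed by a path of positive semidefinite similarity matrices.
\end{deletion}

\begin{proof}
A \emph{block} is the set of all pairs between two disjoint sets of indices. The set $E$ is a union of blocks, and we argue by induction on their number. There is nothing to prove if $E$ is empty. Otherwise, let $E_1$ be one block, between sets $A$ and $B$, and let $E'$ be the union of the others.

Take $\eta>0$ smaller than all the eigenvalues of all the $H_t$, and an integer $n>|W|/\eta$. For $0\le i,i'\le n+1$ and $s\in[0,1]$, put
\[
\kappa(i,i')=\min\Big(1,\frac{n+1-|i-i'|}{n}\Big),\qquad\kappa_s=(1-s)J+s\kappa.
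\]
The matrix $n\kappa+I$ is the Gram matrix of the indicator functions of the integer intervals $[i,i+n]$. So the eigenvalues of $\kappa_s$ are at least $-1/n$. Let $P$ be the set of pairs $(v,i)\in W\times\{0,\dots,n+1\}$ such that $i=0$ if $v\in A$, and $i=n+1$ if $v\in B$. Let $\pi\colon P\to W$ be the projection. For any similarity matrix $H$ on $W$ with off-diagonal entries at most $1-\eta$, define the similarity matrix
\[
\Sigma_s(H)=\big((H-\eta I)\otimes\kappa_s+\eta I\big)\big|_{P\times P}.
\]
The eigenvalues of $H_t-\eta I$ lie in $[0,|W|]$. So those of $\Sigma_s(H_t)$ are at least $\eta-|W|/n>0$.

We claim that $\Sigma_s(H)$ and $H^{E_1}$ have the same diagram if $s=1$, or if $H$ vanishes on $E_1$. No positivity is needed for this. For $u>1-\eta$ both complexes are discrete, and for $u\le0$ both are simplices. Let $0<u\le1-\eta$. The entries of $\Sigma_s(H)$ over $E_1$ are $(1-s)H(v,w)=0$, so $\pi\colon R_u(\Sigma_s(H))\to R_u(H^{E_1})$ is simplicial. A simplex $\rho$ of the target cannot meet both $A$ and $B$. By symmetry, assume that it misses $B$. On its preimage, consider the maps $\phi_l(v,i)=(v,\min(i,l))$. We have
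\[
|\min(i,l)-\min(i',l')|\le\max(|i-i'|,1)\qquad\text{whenever }|l-l'|\le1,
\]
and $\kappa_s(i,i')$ is a non-increasing function of $\max(|i-i'|,1)$, equal to $1$ when $|i-i'|\le1$. So the $\phi_l$ are simplicial, and consecutive ones are contiguous. Since $\phi_{n+1}$ is the identity and $\phi_0$ has its image in the simplex $\rho\times\{0\}$, the preimage is contractible. The claim follows from the fiber lemma.

Consider the path of positive definite matrices made of $\Sigma_s(H_0)$, $s\in[0,1]$, and then $\Sigma_1(H_t)$, $t\in[0,1]$. Its first matrix vanishes on $\pi^{-1}E'$, which has one block fewer than $E$. So the induction hypothesis applies. Moreover, $\Sigma_s(H)^{\pi^{-1}E'}=\Sigma_s(H^{E'})$. By the claim, the resulting path first keeps the diagram of $H_0$, and then runs through the diagrams of the $H_t^E$. It starts at a refinement of $\Sigma_0(H_0)=H_0[\pi,\eta]$. We precede it by the corresponding refinement of the path from $\pi^*H_0$ to this splitting.
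\end{proof}

We now prove the proposition. Let $W$ be the index set of the $G_t$. Take $\eta>0$ smaller than the eigenvalues of $G_0$, and such that all the off-diagonal entries of the $G_t$ are at most $1-\eta$. Put $g_t=G_t-\eta I$, and $g_t(\sigma)=\min_{v,w\in\sigma}g_t(v,w)$ for non-empty $\sigma\subseteq W$. Let
\[
W^+=\{(v,\sigma):v\in\sigma\subseteq W\},\qquad\pi(v,\sigma)=v.
\]
We define a path of kernels $h$ on $W^+$ in three consecutive stages. For $\xi=(v,\sigma)$ and $\xi'=(w,\tau)$:
\begin{enumerate}
\item $h(\xi,\xi')=\min(r_\sigma,r_\tau)\,g_0(v,w)$, where $r_W=1$, $r_\sigma=r$ for $\sigma\ne W$, and $r$ goes from $0$ to $1$;
\item $h(\xi,\xi')=(1-\theta)g_0(v,w)+\theta\min(g_0(\sigma),g_0(\tau))$, where $\theta$ goes from $0$ to $1$;
\item $h(\xi,\xi')=\min(g_t(\sigma),g_t(\tau))$, where $t$ goes from $0$ to $1$.
\end{enumerate}
The kernel $g_0$ is positive semidefinite, and so is $\min(a,a')$ on non-negative numbers. By the Schur product theorem, $h$ is always positive semidefinite. It also satisfies $0\le h(\xi,\xi')\le h(\xi,\xi)\le1-\eta$. Replacing its diagonal entries by $1$ thus gives a path of positive definite similarity matrices $H$.

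Let $E$ be the set of pairs $\{\xi,\xi'\}$ such that $\{v,w\}\not\subseteq\sigma\cap\tau$. The first matrix of the path vanishes on $E$. We show that $H^E$ has the diagram of $G_t$, where $t=0$ during the first two stages.

As above, it suffices to consider levels $0<u\le1-\eta$. The vertices with $h(\xi,\xi)<u$ are isolated in $R_u(H^E)$, and we discard them, since $k\ge1$. Outside $E$ we have $h(\xi,\xi')\le g_t(v,w)$, so $\pi$ is a simplicial map to $R_u(G_t)$. Let $\rho$ be a simplex of $R_u(G_t)$, so that $g_t(\rho)\ge u$. We check that its preimage is contractible.

In stage~1, replacing $\sigma$ or $\tau$ by $W$ does not decrease $h(\xi,\xi')$, and preserves the condition $\{v,w\}\subseteq\sigma\cap\tau$. So the identity of the preimage is contiguous to $(v,\sigma)\mapsto(v,W)$, whose image is a simplex.

In stages~2 and~3, replacing $\sigma$ or $\tau$ by its intersection with $\rho$ has the same two properties. So the identity is contiguous to $(v,\sigma)\mapsto(v,\sigma\cap\rho)$. Between vertices with $\sigma,\tau\subseteq\rho$, all the values of $h$ are at least $g_t(\rho)\ge u$. Hence this map is in turn contiguous to $(v,\sigma)\mapsto(v,\rho)$, whose image is a simplex.

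By the fiber lemma, $H^E$ has the announced diagrams. The deletion lemma now gives a positive semidefinite path that runs through these diagrams, starting at a refinement of the first matrix of stage~1. It remains to join this first matrix to $\pi^*G_0$. The argument for stage~1 also works without deleting $E$. So stage~1 itself is a positive definite path with constant diagram, and it ends at the splitting $G_0[\pi,\eta]$, which is joined to $\pi^*G_0$. \qed

\section*{Proof of Proposition~\ref{prop:three} in characteristic zero}

\paragraph{The Sato--Levine invariant.}
We recall the construction of \cite{Sat84}, in a form adapted to homology classes. Homology is integral in this section. Let $X,Y\subset S^3$ be disjoint connected compact polyhedra such that all linking numbers between $H_1(X)$ and $H_1(Y)$ vanish. Let $a\in H_1(X)$ and $c\in H_1(Y)$. Linking with $a$ is represented by a map $\alpha\colon S^3\setminus X\to S^1$. This map is null-homotopic on $Y$, so it can be taken equal to the base point near $Y$. As $Y$ is connected, any two such maps are homotopic through such maps. Define $\gamma\colon S^3\setminus Y\to S^1$ from $c$ in the same way.

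The map $\alpha\wedge\gamma\colon S^3\to S^1\wedge S^1=S^2$ is well defined, and equal to the base point near $X\cup Y$. Let $\mu(a,c)\in\bZ$ be its Hopf invariant. It has the following properties.
\begin{enumerate}
\item It is unchanged when $X$ and $Y$ are enlarged to another such pair. Indeed, $\alpha$ and $\gamma$ can be chosen equal to the base point near the larger sets, and then restricted.
\item For integers $n,n'$, we have $\mu(na,n'c)=(nn')^2\mu(a,c)$. Indeed, the map is composed with a self-map of $S^2$ of degree $nn'$.
\item It vanishes if $a$ and $c$ bound in disjoint compact polyhedra $X'\supseteq X$ and $Y'\supseteq Y$. Indeed, $\alpha$ is then null-homotopic outside $X'$, so it can be taken equal to the base point outside a small neighborhood of $X'$. The same holds for $\gamma$ and $Y'$, and then $\alpha\wedge\gamma$ is constant.
\item For the two components of the Whitehead link, it is equal to $\pm1$ \cite{Sat84,Coc85}.
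\end{enumerate}

\paragraph{Invariance along paths.}
Keep the notation of Proposition~\ref{prop:three}, and put $C_t=S^3\setminus A_t$. The groups $H_1(A_t)$ and $H_1(C_t)$ are free abelian, and dual to each other by linking. Since $H_1(A_{17})\to H_1(A_{23})$ is zero, all linking numbers between $A_{17}$ and $C_{23}$ vanish. The maps $H_1(A_{15})\to H_1(A_{17})$ and $H_1(C_{25})\to H_1(C_{23})$ have rank one.

Call $(a,c)$ a \emph{test pair} if $a$ is a polygonal loop in $A_{15}$ that is non-zero in $H_1(A_{17})$, and $c$ is a polygonal loop in $C_{25}$ that is non-zero in $H_1(C_{23})$. Two choices of $a$ have non-zero multiples that are homologous in $A_{17}$, and in particular they lie in the same component of $A_{17}$. Likewise, two choices of $c$ have non-zero multiples that are homologous in a connected compact polyhedron of $C_{23}$. By properties~1 and~2, the condition $\mu(a,c)\ne0$ does not depend on the test pair.

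We can choose $a$ in $A_{12}$, non-zero in $H_1(A_{18})$, and $c$ in $C_{28}$, non-zero in $H_1(C_{22})$. This is also a test pair for every image $g$ under consideration with $\|f-g\|_\infty\le1$. The condition $\mu\ne0$ is therefore constant along paths.

For $f_0$, take for $a$ the Whitehead curve, and for $c$ a core of the complementary solid torus, chosen in $C_{25}$. They form the Whitehead link, so $\mu\ne0$ by property~4. On the other hand, suppose that the diagram is in $\cO$. By \eqref{eq:gap} and duality, $a$ bounds in $A_u$ and $c$ bounds in $C_u$. So $\mu=0$ by property~3. Hence $f_0$ is a trap. \qed

\end{document}
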